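# Multichannel Tree-Decodable Codes Can Be Suboptimal Whenever There Are Three Distinct Irreducible Alphabet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tuple of channel alphabet sizes is above tree line if, on some source, a prefix code compresses better than every tree-decodable code. Yin, Wong, Tahernia and Lai proved this for tuples that separate into at least three parts, and asked for a necessary relaxation of their condition. Call a size an atom if it is not a product of smaller sizes in the tuple. We prove that three distinct atoms always suffice, which strictly extends their theorem. This condition is also necessary for three channels, and for $n$ channels whose sizes are prime powers no smaller than $n-1$. It is not necessary in general: sufficiently many binary and ternary channels are above tree line. Finally, for a fixed number $r\ge3$ of atoms and smallest size $a\to\infty$, the worst-case loss of tree-decodable codes is $\frac{r-2}{r-1}\ln a+O(\ln\ln a)$ nats per symbol.

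## I. Introduction

On one channel, every prefix code has a decoding tree, and the Huffman procedure [1] finds an optimal one. Yao and Yeung [2] introduced codes whose codewords are spread over several channels. Two-channel prefix codes still have decoding trees [3], but three-channel prefix codes need not [2]. This costs nothing when all alphabets have the same size [2]. For unequal sizes, the multichannel Huffman procedure [3] optimizes over tree-decodable codes only, so it matters when this restriction causes a loss.

The closest earlier work is that of Yin, Wong, Tahernia and Lai [4]. They call a tuple $Q$ of sizes *above tree line* if there is a loss on some source, and prove this whenever $Q$ is "$t$-separable" for some $t\ge3$. Their argument shows that no channel can serve as the root of an entropy-achieving tree. A multiplicative relation such as $4\cdot9=6^2$ can defeat it. They leave open whether a relaxation of their condition is necessary.

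In this work, we replace separability by a count of the *atoms* of $Q$, the distinct sizes that are not products of smaller sizes in $Q$.

- Every tuple with at least three atoms is above tree line (Theorem 1). The proof counts the branches needed at the root, so it tolerates multiplicative relations.
- A tuple with one atom is below tree line. So is a tuple with two atoms, provided that one of them is involved in few enough channels (Theorem 2). In particular, this classifies all three-channel tuples.
- Some such proviso is needed. Any two multiplicatively independent sizes are above tree line once both are repeated often enough (Theorem 3).
- For a fixed number $r\ge3$ of atoms, the largest possible loss is asymptotic to $\frac{r-2}{r-1}\ln a$ as the smallest size $a$ grows (Theorem 4).

Some tuples with exactly two atoms and at least four channels remain unclassified.

## II. Preliminaries

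Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb Z_q=\{0,\dots,q-1\}$. The empty string is $\epsilon$. Sources are finite, with at least two symbols and positive probabilities.

### A. Multichannel Prefix Codes

Fix $Q=(q_i)_{i\in\mathbb Z_n}$ with all $q_i\ge2$. A *word* $\mathbf c$ consists of one string over $\mathbb Z_{q_i}$ for each channel $i$. If its length tuple is $\langle\ell_i\rangle_{i\in\mathbb Z_n}$, its *weight* is $w(\mathbf c)=\prod_iq_i^{\ell_i}$ and its descriptive length is $\ln w(\mathbf c)$.

In a *prefix code*, any two codewords have a channel on which neither string is a prefix of the other. The *Kraft sum* $\sum_{\mathbf c}1/w(\mathbf c)$ of a prefix code is at most $1$. Its *redundancy*, the expected descriptive length minus the entropy, is non-negative [2], [5].

Each internal node of a *decoding tree* reads the next symbol of one channel and branches on it. A code is *tree-decodable* if its codewords are the leaves of such a tree. Every two-channel prefix code is tree-decodable [3, Thm. 3].

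**Definition 1 (Gap).** The *gap* $\Delta(Q)$ is the supremum, over all sources, of the least redundancy of a tree-decodable code minus the least redundancy of a prefix code. The tuple $Q$ is *above tree line* if $\Delta(Q)>0$, and *below tree line* otherwise.

Both minima exist, since only finitely many codes on a given source have expected length below a given bound. A Shannon code on the smallest channel shows that $\Delta(Q)\le\ln\min_iq_i$.

### B. Atoms and Volume Sources

**Definition 2 (Atoms).** Let $M$ be the set of all products $\prod_iq_i^{\ell_i}$ with $\ell_i\in\mathbb N$. An *atom* is an element of $M\setminus\{1\}$ that is not a product of two elements of $M\setminus\{1\}$. The number of atoms is $r(Q)$.

Every atom is a channel size, and every channel size is a product of atoms.

*Example 1.* The atoms of $(6,3,2)$ are $2$ and $3$. All entries of $(4,6,9)$, of $(8,16,32)$ and of $(4,6,10,15)$ are atoms.

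In an *atomic tree*, each internal node is labelled by an atom $\pi$ and has at most $\pi$ children. The weight of a node is the product of the labels above it. A multiset is *tree-realizable* if it is the multiset of leaf weights of an atomic tree. These are exactly the weight multisets of tree-decodable codes, since a node reading channel $i$ can be expanded along a factorization of $q_i$ into atoms.

We choose sources as in [4]. Given a prefix code $C$, a *cell* is a word whose length on each channel is the largest length occurring there in $C$. Adding all cells that extend no codeword gives a prefix code $\bar C$ with Kraft sum $1$. The *volume source* of $C$ has the probabilities $1/w(\mathbf c)$ for $\mathbf c\in\bar C$, and $\bar C$ has zero redundancy on it.

Put $\psi(z)=\ln z+1/z-1$. This function decreases on $(0,1]$, increases on $[1,\infty)$, and vanishes only at $1$.

**Lemma 1.** *If a prefix code on the volume source of $C$ gives the symbol $\mathbf c$ the weight $m_{\mathbf c}$, then its redundancy is at least*
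$$\sum_{\mathbf c\in C}\frac{1}{w(\mathbf c)}\,\psi\!\left(\frac{m_{\mathbf c}}{w(\mathbf c)}\right).$$
*Moreover, $Q$ is above tree line if and only if the weights of some $Q$-ary prefix code are not tree-realizable.*

## III. Non-Tree-Realizable Weights

### A. Fan Codes

The code $\{(0,0,\epsilon),(1,\epsilon,0),(\epsilon,1,1)\}$ of [2] has no decoding tree, but another code with the same weights may have one. We prevent this by replacing the third codeword with many parallel ones.

**Definition 3 (Fan Code).** Let $a<b<c$ be the three smallest atoms of $Q$. The *fan code* uses one channel of each of these sizes, and its codewords are
$$(0,0,\epsilon),\qquad(1,\epsilon,0),\qquad(\epsilon,y,z)\quad(1\le y<b,\ 1\le z<c).$$

This is a prefix code. It has one codeword of weight $ab$, one of weight $ac$, and $(b-1)(c-1)$ of weight $bc$.

**Lemma 2.** *If $r(Q)\ge3$, the weights of the fan code are not tree-realizable.*

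*Example 2.* For $Q=(8,16,32)$, the weights are $128$, $256$, and $465$ copies of $512$. Divisibility permits a root labelled $8$ or $16$. However, the weights $128$ and $256$ each need a branch of the root to themselves. This leaves room for at most $448$ leaves of weight $512$.

### B. Channels That Cannot Be Merged

It is tempting to merge all channels of the same size into one. This cannot always be done without changing the lengths.

**Lemma 3.** *For any distinct $a,b\ge2$, there is a prefix code on finitely many $a$-ary and $b$-ary channels with the following property. If $\mathbf c$ has in total $k_{\mathbf c}$ $a$-ary symbols and $l_{\mathbf c}$ $b$-ary symbols, then no two-channel $(a,b)$-ary prefix code has the length tuples $\langle k_{\mathbf c},l_{\mathbf c}\rangle$.*

We construct this code through the region it leaves uncovered. For a decoding tree, that region is a union of unused branches. With many channels, we show that it need only be a signed combination of blocks. We then choose a combination from which the negative coefficient cannot be eliminated.

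## IV. Main Results

### A. Sufficient Condition

Lemmas 1 and 2 give our main theorem.

**Theorem 1.** *If $r(Q)\ge3$, then $Q$ is above tree line.*

In [4], $Q$ is *$t$-separable* if its channels can be partitioned into nonempty parts $Q_0,\dots,Q_{t-1}$ with this property: for each $j$, no expression of $\prod_{q\notin Q_j}q$ as a product of channel sizes, with repetitions allowed, uses a channel of $Q_j$.

**Lemma 4.** *If $Q$ is $t$-separable, then $r(Q)\ge t$.*

Theorem 1 therefore contains the main theorem of [4].

*Example 3.* The tuples $(4,6,9)$ and $(8,16,32)$ are not $3$-separable, as $4\cdot9=6^2$ and $8\cdot32=16^2$. The tuple $(4,6,10,15)$ is neither $3$- nor $4$-separable [4]. All three are above tree line by Theorem 1.

### B. Partial Converse

Let $\nu(b)$ be the least factor $p^e$ in the factorization of $b$ into powers of distinct primes.

**Theorem 2.** *The tuple $Q$ is below tree line in each of the following cases.*

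1. *$r(Q)=1$.*
2. *$Q$ has exactly two atoms $a$ and $b$, in either order, and we can write $q_i=a^{\alpha_i}b^{\beta_i}$ with $\alpha_i,\beta_i\in\mathbb N$ and $\beta_i>0$ for at most $\nu(b)$ channels.*

A channel of size $a$ can be given $\beta_i=0$, so at most $n-1$ channels need $\beta_i>0$. This gives a characterization.

**Corollary 1.** *Suppose that $\nu(q_i)\ge n-1$ for all $i$, which always holds when $n\le3$. Then $Q$ is above tree line if and only if $r(Q)\ge3$.*

It is remarked in [4] that $(6,3,2)$ is below tree line because a $6$-ary symbol splits into a binary and a ternary one. Theorem 2 confirms the conclusion. Splitting alone does not give a general converse, since the resulting channels still have to be merged.

Call $a$ and $b$ *multiplicatively independent* if they are not powers of one integer. A weight $a^kb^l$ then determines $(k,l)$, so Lemmas 1 and 3 give the following.

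**Theorem 3.** *Let $a,b\ge2$ be multiplicatively independent. There is an $N$ such that every tuple whose atoms are $a$ and $b$, and which has at least $N$ channels of each of these two sizes, is above tree line.*

*Example 4.* A tuple of binary and ternary channels is below tree line if it has at most two binary or at most three ternary channels. It is above tree line if it has sufficiently many of both. Hence no condition on the set of sizes alone characterizes the tuples above tree line.

### C. Size of the Gap

**Theorem 4.**

1. *If $Q$ has $r\ge2$ atoms and smallest size $a$, then*
$$\Delta(Q)\le\left(\frac{r-2}{r-1}+\frac{12r}{a}\right)\ln a.$$
2. *Fix $r\ge3$. For all sufficiently large $a$, there are an $r$-channel tuple with $r$ atoms and smallest size $a$, and a source, such that some prefix code has zero redundancy while every tree-decodable code has redundancy at least*
$$\frac{r-2}{r-1}\ln a-O_r(\ln\ln a).$$

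For three channels, the worst-case loss is thus asymptotically half an $a$-ary symbol. The upper bound puts at the root an atom that is used with probability at least $1/(r-1)$. The lower bound uses one channel that is too large to be the root, and spreads the probability evenly over the others.

## V. Concluding Remarks

We classified all tuples whose number of atoms differs from two, and all three-channel tuples. We also found the leading term of the worst-case gap for each fixed $r\ge3$. The two-atom tuples covered by neither Theorem 2 nor Theorem 3 remain open. Examples are $(2,6,12,12)$ and tuples with many copies of both $4$ and $8$. By Theorem 4, their gap is at most $24(\ln a)/a$, where $a$ is the smallest size. Our construction for Theorem 3 uses very many channels, and we do not know the least possible $N$, even for the sizes $2$ and $3$.

## Appendix A: Proof of Lemma 1

The redundancy equals
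$$\sum_{\mathbf c\in\bar C}\frac1{w(\mathbf c)}\ln\frac{m_{\mathbf c}}{w(\mathbf c)}=\sum_{\mathbf c\in\bar C}\frac1{w(\mathbf c)}\psi\!\left(\frac{m_{\mathbf c}}{w(\mathbf c)}\right)+1-\sum_{\mathbf c\in\bar C}\frac1{m_{\mathbf c}}.$$
The bound follows from the Kraft inequality and $\psi\ge0$.

Suppose that the weights of $C$ are not tree-realizable. Deleting leaves preserves tree-realizability, so an optimal tree-decodable code has $m_{\mathbf c}\ne w(\mathbf c)$ for some $\mathbf c\in C$. Its redundancy is then positive, while that of $\bar C$ is zero. Conversely, if the weights of every prefix code are tree-realizable, the two optima agree on every source. ∎

## Appendix B: Proof of Lemma 2

Suppose that an atomic tree has these leaf weights. A factorization of $ab$ into atoms has at least two factors. One of them is $a$, since otherwise the product is at least $b^2$. The rest is the single atom $b$. So the root has a label $q\in\{a,b\}$.

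Consider a leaf of weight $q\pi$, where $\pi$ is an atom. Its parent is a child of the root and has label $\pi$. Hence every leaf below this child has its weight in $q\pi M$.

Two of the three weights $ab,ac,bc$ have the form $q\pi$, so every pair of them contains one of this form. The quotient of two of these weights is a quotient of distinct atoms, which is not in $M$. Therefore no child of the root has leaves of two different weights below it.

The leaves of weight $bc$ thus lie below at most $q-2$ children. Their Kraft sum is at most $1-2/q\le1-2/b$. But this sum equals
$$\left(1-\frac1b\right)\left(1-\frac1c\right)>1-\frac2b,$$
a contradiction. ∎

## Appendix C: Proof of Lemma 3

The statement for a pair of powers $(a^k,b^l)$ implies the statement for $(a,b)$. Indeed, split each symbol within its own channel into $k$ or $l$ symbols. A two-channel $(a,b)$-ary code with the resulting lengths could be regrouped into an $(a^k,b^l)$-ary one. We may therefore assume
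$$a\ge3,\qquad b>2a.$$

### 1) Subcubes

We use unlimited supplies of $x$-variables and $y$-variables. A *point* is a squarefree monomial, viewed as a vertex of a Boolean cube. A finite set of points is identified with their sum.

For a set $S$ of variables, put $U_S=\prod_{z\in S}(1+z)$. A *subcube* is a set $\omega U_S$, where the point $\omega$ has no variable in $S$. Its *type* $(i,j)$ counts the $x$- and $y$-variables in $S$. The *enumerator* $\widehat Z(u,v)$ of a polynomial $Z$ is obtained by setting all $x$-variables to $u-1$ and all $y$-variables to $v-1$.

A *staircase* $\Sigma$ is a finite list of types $(i_k,j_k)$ with $i_k$ strictly increasing and $j_k$ strictly decreasing. A *tile* is a subcube whose type is componentwise at least some member of $\Sigma$.

The next lemma repairs a tiling by adding dimensions, in the spirit of Gruslys, Leader and Tan [6]. Both it and Lemma 6 use that, modulo lines, a punctured line is minus a point and a product of two punctured lines is a point. The same identity underlies the asymmetric vanishing sums of roots of unity studied in [7].

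**Lemma 5.** *Suppose that $\Sigma$ contains $(D,0)$ with $D\ge1$, and that a set $W$ of points is an integer combination of tiles. Then the complement of $W$ in some finite cube containing these tiles is a disjoint union of tiles.*

*Proof.* Write $W=\sum_k\sigma_kT_k$ with $\sigma_k=\pm1$ and tiles $T_k$ in a cube $\Omega$. Add new $x$-variables in groups of $D$, and regard each group as one *coordinate* with $2^D$ values, the all-zero value being $0$. Give each positive index $k$ one private coordinate and each negative index two. Add one spare coordinate.

Let $\Lambda$ be the product of the coordinates, so that $W$ becomes $W\times\{0\}\subseteq\Omega\times\Lambda$. A *line* in $\Lambda$ has one coordinate free and the others fixed. A point of $\Omega$ times a line is a tile.

Let $\Lambda_k$ be the set of elements whose nonzero coordinates are exactly the private coordinates of $k$. Place the disjoint tiles $T_k\times\{\lambda\}$ for all $k$ and all $\lambda\in\Lambda_k$. Over a point $\omega\in\Omega$, it remains to partition $\Lambda\setminus F$ into lines. Here $F$ is the union of the $\Lambda_k$ with $\omega\in T_k$, together with $0$ if $\omega\in W$.

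Pair each negative $k$ having $\omega\in T_k$ with a different positive one. If $\omega\notin W$, no index is left. Otherwise one positive $k$ is left, and $\Lambda_k\cup\{0\}$ is a line. So in the product $\Lambda'$ of the coordinates belonging to no pair, the part $F'$ of $F$ is empty or a line. Its complement is a union of parallel lines.

We now add the pairs one at a time. A pair has three coordinates, with product $\Lambda''$, and contributes
$$F''=\{(\xi,\eta,0):\xi,\eta\ne0\}\cup\{(0,0,\zeta):\zeta\ne0\}.$$
The complement of $F''$ is partitioned by the line $L=(*,0,0)$, the lines $(0,\eta,*)$ with $\eta\ne0$, and the lines $(\xi,*,\zeta)$ with $\xi,\zeta\ne0$. The complement of $(F'\times\{0\})\cup(\{0\}\times F'')$ in $\Lambda'\times\Lambda''$ is the disjoint union of
$$(\Lambda'\setminus F')\times\{0\},\qquad\Lambda'\times(L\setminus\{0\}),$$
$$\{0\}\times(\Lambda''\setminus(L\cup F'')),\qquad(\Lambda'\setminus\{0\})\times(\Lambda''\setminus L).$$
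Each of these is a disjoint union of lines, which completes the induction. ∎

A polynomial is *$x$-balanced of order $d$* if it is an integer combination of terms $(U_S-U_{S'})\omega$. Here $S,S'$ are sets of $x$-variables with $|S|=|S'|\le d$, and $\omega$ is a point in the $y$-variables.

**Lemma 6.** *Let $Z$ be $x$-balanced of order $d$, and let $E_d\ge1$ be an integer. There are integers $E_0>\dots>E_d$ and a set $K$ of points, each containing a previously unused variable, such that*
$$\widehat K=\sum_{i<d}(u-1)u^iv^{E_i}$$
*and $Z+K$ is an integer combination of tiles for the staircase $(i,E_i)_{0\le i\le d}$.*

*Proof.* We use induction on $d$. If $d=0$, then $Z=0$ and we take $K$ empty. For $d\ge1$, take a set $S_0$ of $d$ new $x$-variables and write
$$Z=Z'+\sum_{k\ge1}\sigma_k(U_{S_k}-U_{S_0})\omega_k,$$
where $\sigma_k=\pm1$, $|S_k|=d$, and $Z'$ is $x$-balanced of order $d-1$. For $k\ge0$, obtain $S_k^-$ by deleting one variable of $S_k$. Then $\kappa_k=U_{S_k}-U_{S_k^-}$ is a subcube of type $(d-1,0)$ with enumerator $(u-1)u^{d-1}$.

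For each $k\ge1$, take disjoint sets $L_k,L_k'$ of $E_d$ new $y$-variables each, and put
$$R_k=\begin{cases}\omega_k(U_{L_k}-1)&\text{if }\sigma_k=1,\\ \omega_k(U_{L_k}-1)(U_{L_k'}-1)&\text{if }\sigma_k=-1.\end{cases}$$
The $R_k$ are disjoint sets. Each $\sigma_k\omega_k+R_k$ is an integer combination of subcubes of type at least $(0,E_d)$.

Let $Y$ contain all $y$-variables used so far, enlarged so that $E_{d-1}:=|Y|>E_d$. Then
$$K'=\kappa_0\Big(U_Y-\sum_{k\ge1}R_k\Big)+\sum_{k\ge1}\kappa_kR_k$$
is a set of points, each containing a new variable. Its enumerator is $(u-1)u^{d-1}v^{E_{d-1}}$. Moreover,
$$Z+K'=\kappa_0U_Y+\sum_{k\ge1}(U_{S_k}-U_{S_0})(\sigma_k\omega_k+R_k)+\Big[Z'-\sum_{k\ge1}(U_{S_k^-}-U_{S_0^-})R_k\Big].$$
The first term is a subcube of type $(d-1,E_{d-1})$. The second is a combination of subcubes of type at least $(d,E_d)$. The bracket is $x$-balanced of order $d-1$.

Apply the induction hypothesis to the bracket and $E_{d-1}$. The resulting set $K''$ is disjoint from $K'$, because its points contain newer variables. Take $K=K'+K''$. ∎

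### 2) The uncovered region

Let $\gamma=\gcd(a,b)$. Choose integers $\delta,\lambda,\mu$ as follows.

- If $\gamma=1$, take $\delta=1$ and $a\lambda+b\mu=-2$.
- If $\gamma>1$, take $\delta=0$, $\lambda=b/\gamma$ and $\mu=a/\gamma$.

With $h=(u-1)(u-a)$ and $h'=(v-1)(v-b)$, put
$$\alpha(u)=1+\lambda h+\lambda^2uh^2,\qquad\beta(v)=1+\mu h'+\mu^2vh'^2,$$
$$p(u,v)=(u-1)\alpha(u)+(u-1)^\delta\beta(v).$$
Then $\alpha(1)=\alpha(a)=\beta(1)=\beta(b)=1$. Also $\alpha(0)=1+a\lambda$ and $\beta(0)=1+b\mu$, so $p(0,0)=0$ in both cases. Since $1+z+z^2>0$ for real $z$, both $\alpha$ and $\beta$ are positive on $[1,\infty)$.

Pólya's theorem [8] says that if a real polynomial $f(s)$ is positive on $[0,\infty)$, then $(1+s)^df(s)$ has non-negative coefficients for all large $d$. So for some $d\ge1$, the polynomials $u^d(u-1)\alpha(u)$ and $v^d\beta(v)$ have non-negative integer coefficients in powers of $u-1$ and $v-1$. Their constant terms in these expansions are $0$ and $1$. They are therefore the enumerators of a set $A$ of points in $x$-variables, with $1\notin A$, and a set $B$ of points in $y$-variables.

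Take a set $S$ of $d$ new $x$-variables, a set $T$ of $d$ new $y$-variables, and one more new variable $x_*$. Put
$$W_0=AU_T+x_*^\delta U_SB.$$
Every point of the first summand contains a variable of $A$, and no point of the second does. So $W_0$ is a set, and $\widehat W_0=u^dv^dp$.

Expand $A$ in the basis $\{U_{S'}\}$. The coefficients with $|S'|=i$ sum to the coefficient of $u^i$ in $\widehat A$. This is $0$ for $i<d$ and $-\alpha(0)$ for $i=d$. Hence $AU_T$ equals $-\alpha(0)U_SU_T$, plus an $x$-balanced polynomial of order $d$, plus a combination of subcubes of type at least $(d+1,d)$.

Treat $B$ in the same way, and use $x_*U_S=U_{S\cup\{x_*\}}-U_S$. The total coefficient of $U_SU_T$ is then $-\alpha(0)+(-1)^\delta\beta(0)=p(0,0)=0$. Thus
$$W_0=Z_x+Z_y+Z_1,$$
where $Z_x$ and $Z_y$ are $x$- and $y$-balanced of order $d$, and $Z_1$ is an integer combination of subcubes of type at least $(d,d+1)$ or $(d+1,d)$.

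Apply Lemma 6 to $Z_x$ with $E_d=d+1$. Then apply it, with $x$ and $y$ exchanged, to $Z_y$ with $D_d=d+1$. Adding the two resulting sets to $W_0$ gives a set $W$. It is an integer combination of tiles for the staircase
$$\Sigma:\ (0,E_0),\dots,(d-1,E_{d-1}),\ (d,d+1),\ (d+1,d),\ (D_{d-1},d-1),\dots,(D_0,0),$$
and
$$\widehat W=\sum_{i<d}(u-1)u^iv^{E_i}+u^dv^dp+\sum_{j<d}(v-1)u^{D_j}v^j.\tag{1}$$

By Lemma 5, the complement of $W$ in a cube of some type $(N,N')$ is partitioned into tiles. Take an $a$-ary channel for each $x$-variable and a $b$-ary channel for each $y$-variable. For each tile $\omega U_V$ of the partition, take all words having $\epsilon$ on $V$, one nonzero symbol on each variable of $\omega$, and the symbol $0$ elsewhere.

These words form a prefix code $C$, since the tiles are disjoint. A codeword from a tile of type $(i,j)$ has total lengths $\langle N-i,N'-j\rangle$. We say that it has type $(i,j)$.

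### 3) The obstruction

Number the members of $\Sigma$ as $(i_k,j_k)$ for $0\le k\le2d+1$. Put $a_k=a^{i_{k+1}-i_k}$ and $b_k=b^{j_k-j_{k+1}}$ for $k\le 2d$. Note that $a_k=a$ for $k\le d$ and $b_k=b$ for $k\ge d$. Let $G$ be the abelian group with generators $g_k$ and relations $a_kg_k=b_kg_{k+1}$.

For $(i,j)\ge(i_k,j_k)$, define
$$[u^iv^j]=a^{i-i_k}b^{j-j_k}g_k.$$
The admissible $k$ are consecutive, so the relations make this independent of $k$. Extend the bracket linearly. Multiplying a polynomial by $f(u,v)$ multiplies its bracket by $f(a,b)$.

Suppose that a tile $\omega U_V$ has type $(i,j)$ and that $\omega$ has $s$ $x$-variables and $t$ $y$-variables. The bracket of its enumerator is $(a-1)^s(b-1)^t[u^iv^j]$, and it yields exactly $(a-1)^s(b-1)^t$ codewords. Summing over the partition gives
$$[\widehat W]=[u^Nv^{N'}]-\sum_{\mathbf c\in C}[u^{i_{\mathbf c}}v^{j_{\mathbf c}}],\tag{2}$$
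where $(i_{\mathbf c},j_{\mathbf c})$ is the type of $\mathbf c$.

Suppose that a two-channel prefix code has the total lengths of $C$, and take its decoding tree. Give a node of depth $\langle N-i,N'-j\rangle$ the value $[u^iv^j]$. This is defined for all $a$ or $b$ branches of an internal node, used or not, because one of them leads to a codeword. The value of a node is the sum of the values of its branches.

By (2), $[\widehat W]$ is the total value of the unused branches. It is therefore a non-negative integer combination of the $g_k$.

Write $p=up_1+vp_2$ with integer polynomials, and put $m=p_1(a,b)$ and $m'=p_2(a,b)$. By (1), $[\widehat W]=\sum_kn_kg_k$, where
$$n_k=a-1\ \ (k<d),\qquad n_d=m',\qquad n_{d+1}=m,\qquad n_k=b-1\ \ (k>d+1).$$
So there are integers $z_0,\dots,z_{2d}$ with
$$n_k-a_kz_k+b_{k-1}z_{k-1}\ge0\qquad(0\le k\le2d+1),$$
where the terms in $z_{-1}$ and $z_{2d+1}$ are omitted. Induction upwards gives $z_k\le0$ for $k<d$. Induction downwards gives $z_k\ge0$ for $k>d$. The two middle inequalities then imply
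$$m'-az_d\ge0,\qquad m+bz_d\ge0.\tag{3}$$

*Case 1: $\gamma=1$.* By (3), the number $2a-2=p(a,b)=a(m+bz_d)+b(m'-az_d)$ is a non-negative integer combination of $a$ and $b$. This is impossible, since $a<2a-2<2a<b$.

*Case 2: $\gamma>1$.* Choose $p_1=((u-1)\alpha(u)+\alpha(0))/u$ and $p_2=(\beta(v)-\beta(0))/v$. Then $m=1+b/\gamma$ and $m'=-a/\gamma$. The first inequality in (3) forces $z_d\le-1$. Hence $m+bz_d\le1-b/2<0$, contradicting the second. ∎

## Appendix D: Proof of Lemma 4

Take a channel in $Q_j$ and an atom $\pi_j$ in a factorization of its size. Suppose that a channel of size $\pi_j$ lies in $Q_k$ with $k\ne j$. Substituting the factorization into $\prod_{q\notin Q_k}q$ gives an expression that uses this channel, which is forbidden. So all channels of size $\pi_j$ lie in $Q_j$, and the atoms $\pi_0,\dots,\pi_{t-1}$ are distinct. ∎

## Appendix E: Proof of Theorem 2

We show that the weights of any prefix code $C$ are tree-realizable. In case 1 they are powers of one atom, and the classical Kraft theorem applies.

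In case 2, split each symbol of channel $i$ into $\alpha_i$ $a$-ary and $\beta_i$ $b$-ary symbols. A codeword $\mathbf c$ then has an $a$-ary part of total length $i_{\mathbf c}$ and a $b$-ary part of total length $j_{\mathbf c}$. The latter consists of $s\le\nu(b)$ strings.

We compare $C$ with a greedily built tree, using the $(0,s)$-sequences of Faure [9] and Niederreiter [10] in polynomial form. The greedy rule is the Kraft–Chaitin allocation [11]. A related two-channel packing algorithm appears in [5].

*Test polynomials.* Identify the $b$-ary alphabet with the product $R$ of the finite fields whose orders are the maximal prime powers dividing $b$. As $s\le\nu(b)$, there are $\theta_0,\dots,\theta_{s-1}\in R$ with invertible pairwise differences.

Say that $f\in R[z]$ *matches* $\mathbf c$ if, for each $k$, the coefficient sequence of $f$ in powers of $z-\theta_k$ begins with the $k$-th $b$-ary string of $\mathbf c$. By the Chinese remainder theorem, these $f$ form one residue class modulo a monic polynomial of degree $j_{\mathbf c}$.

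A *$j$-block* is a coset of the additive group of polynomials of degree less than $j$. We use three facts.

- Each $j_{\mathbf c}$-block contains exactly one polynomial matching $\mathbf c$.
- Each $(j+1)$-block is a disjoint union of $b$ $j$-blocks.
- The codewords matched by a fixed $f$ satisfy $\sum a^{-i_{\mathbf c}}\le1$. Indeed, their $b$-ary parts never conflict, so their $a$-ary parts form a prefix code.

*The tree.* We work in stages $j=0,1,\dots$, placing the codewords with $j_{\mathbf c}=j$ in stage $j$. During this stage, every free leaf has a weight $a^ib^j$, and we call $i$ its *level*. For $k\in\mathbb N$, put
$$N_k=\sum_{\text{free leaves of level }i\le k}a^{k-i}.$$
Let $\rho(f)=1-\sum a^{-i_{\mathbf c}}\ge0$, the sum being over the placed codewords matched by $f$. We maintain
$$N_k\ \ge\ F_k(B):=\sum_{f\in B}\lfloor a^k\rho(f)\rfloor\quad\text{for all $k$ and all $j$-blocks }B.\tag{4}$$
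Initially the root is the only free leaf, and both sides equal $a^k$. To enter the next stage, split every free leaf $b$ ways. This preserves (4) by the second fact.

Now let $\mathbf c$ be the next codeword of stage $j$, and put $i=i_{\mathbf c}$. By the first and third facts, $N_i\ge F_i(B)\ge1$. Take a free leaf of the largest level $i_0\le i$. Split it $a$ ways, $i-i_0$ times along one path, and assign the last node to $\mathbf c$. Using primes for the new values, we check (4).

- For $k\ge i$, both sides decrease by $a^{k-i}$.
- For $k<i_0$, the left side is unchanged and the right side does not increase.
- For $i_0\le k<i$, we have $N_k'=N_k-1$. The choice of $i_0$ gives $N_i=a^{i-k}N_k$, so
$$a^{i-k}F_k'(B)\le F_i'(B)\le N_i-1<a^{i-k}N_k.$$
As $F_k'(B)$ is an integer, it is at most $N_k-1$.

Every codeword thus receives a leaf of its own weight. Deleting the unused branches finishes the proof. ∎

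## Appendix F: Proof of Theorem 4

### 1) Upper bound

Since $\Delta(Q)\le\ln a$, we may assume $a\ge12r$. Put $\eta=2r/a\le1/6$, and let $\pi_0=a,\pi_1,\dots,\pi_{r-1}$ be the atoms. For $t\in\mathbb N^r$, write $m(t)=\prod_k\pi_k^{t_k}$.

Take an optimal prefix code on a given source, and fix a factorization of every channel size into atoms. Each codeword gets an exponent vector $t$, and its weight is $m(t)$. Any two codewords use a common channel, so the supports of their vectors intersect.

*Choosing the root.* We claim that some atom $\pi_i$ is no larger than any weight and lies in the support with probability at least $1/(r-1)$.

The support of a lightest codeword meets every support, and its atoms are no larger than any weight. If it has at most $r-1$ elements, one of them will do. Otherwise all atoms are small enough. We then argue in the same way with any support of size at most $r-1$. If there is no such support, any atom will do.

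Replace each weight $m(t)$ with $t_i=0$ by the least number $\pi_ia^k\ge m(t)$, $k\in\mathbb N$. Each such weight grows by a factor below $a$, so the expected length grows by at most $\frac{r-2}{r-1}\ln a$. All vectors now have $t_i\ge1$.

*Creating slack.* Suppose that the Kraft sum exceeds $1-\eta$. Each of its terms is at most $1/a\le\eta$. Greedily form disjoint groups with sums in $[2\eta,3\eta)$ until less than $2\eta$ remains. There are more than $(1-3\eta)/(3\eta)\ge1/(6\eta)$ groups, so one has probability at most $6\eta$.

Multiply the weights in that group by $a$. This costs at most $(12r/a)\ln a$ and lowers the Kraft sum by at least $\eta$. In either case, the Kraft sum is now at most $1-\eta$.

*Building the tree.* Let $n_t$ be the number of symbols with vector $t$, and let $e_k$ be the unit vectors. For each $t\ne e_i$ with $t_i\ge1$, choose a *parent* $t-e_k\in\mathbb N^r$ whose $i$-th entry is still positive. Working upwards from the given vectors, define
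$$N_t=n_t+\sum_{k:\ t\text{ is the parent of }t+e_k}\left\lceil N_{t+e_k}/\pi_k\right\rceil,$$
with $N_t=0$ if neither $t$ nor any descendant of $t$ is a given vector. By induction, $N_t$ nodes of weight $m(t)$ can carry all the leaves required at $t$ and its descendants.

Divide by $m(t)$ and sum. Each ceiling adds less than $1$, so
$$\frac{N_{e_i}}{\pi_i}\le\sum_t\frac{n_t}{m(t)}+\sum_{t:\,t_i\ge1}\frac r{m(t)}\le1-\eta+\frac ra\left(1-\frac1a\right)^{-r}\le1.$$
The last step uses $(1-1/a)^r\ge1-r/a\ge1/2$. A root labelled $\pi_i$ therefore has enough children, and the modified weights are tree-realizable.

### 2) Lower bound

Put $s=r-1$, $K=\lceil\ln a\rceil$, $E=K^s+1$ and $F=2^r$. Let $a$ be so large that $K>3s$ and $a\ge K^{F+1}$. Define
$$q_0=a,\qquad q_1=Ka^E,\qquad q_{i+1}=Kq_i^2\quad(1\le i<s).$$

*Isolated weights.* Let $\ell^*\in\{0,1\}^r$ and $\ell\in\mathbb N^r$ be distinct length tuples. Let $z$ be the weight of $\ell$ divided by that of $\ell^*$. We claim that
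$$z\le1/K\quad\text{or}\quad z\ge a/K^F.\tag{5}$$
The weight of $\ell$ is $a^{d(\ell)}K^{f(\ell)}$, where
$$d(\ell)=\ell_0+E\sum_{i\ge1}2^{i-1}\ell_i,\qquad f(\ell)=\sum_{i\ge1}(2^i-1)\ell_i\le\frac{2d(\ell)}E.$$
Since $d(\ell^*)<2^sE$, every tuple with $d\le d(\ell^*)$ has $0\le f<F$. Hence $d(\ell)>d(\ell^*)$ gives $z\ge a/K^F$, and $d(\ell)<d(\ell^*)$ gives $z\le K^F/a\le1/K$.

Suppose that $d(\ell)=d(\ell^*)$. Repeatedly replace $E$ symbols on channel $0$ by one on channel $1$, or two symbols on a channel $1\le i<s$ by one on channel $i+1$. Each step preserves $d$ and raises $f$ by $1$. The process ends with $\ell_0<E$ and $\ell_i\le1$ for $1\le i<s$. Such a tuple is determined by $d$, so it is $\ell^*$. At least one step was made, and hence $z\le1/K$.

This proves (5). Taking $\ell^*$ to be a unit vector shows that all $r$ sizes are atoms. It also follows from (5) that
$$\psi(z)\ge\ln a-F\ln K-1.\tag{6}$$

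*The code.* The supports of our codewords form the wheel quorum system (see [12]), with channel $s$ as the hub. On each channel $i<s$, mark $\lceil q_i/K\rceil$ symbols, which is a fraction between $1/K$ and $2/K$. Partition the alphabet of channel $s$ into sets $H_0,\dots,H_{s-1}$, each of size at least $\lfloor q_s/s\rfloor$.

- A *rim word* has one marked symbol on every channel $i<s$, and $\epsilon$ on channel $s$.
- A *spoke word of kind $k$* has one unmarked symbol on channel $k<s$, one symbol of $H_k$ on channel $s$, and $\epsilon$ elsewhere.

All these words together form a prefix code. Consider its volume source, on which the completed code has zero redundancy. The rim words have total probability at least $K^{-s}$. The spoke words of each kind have total probability at least $(1-2/K)(1/s-1/q_s)\ge1/s-3/K$.

Take any tree-decodable code on this source. All its codewords use the channel $i$ read at the root.

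*Case 1: $i=s$.* We have $q_s=K^sa^{E-1}q_0\cdots q_{s-1}$. So every rim symbol gets at least $a^{E-1}$ times its original weight. By Lemma 1, the redundancy is at least
$$K^{-s}\big((E-1)\ln a-1\big)\ge\ln a-1.$$

*Case 2: $i<s$.* Every spoke symbol of a kind other than $i$ gets a length tuple different from its original one. By Lemma 1 and (6), the redundancy is at least
$$(s-1)\left(\frac1s-\frac3K\right)(\ln a-F\ln K-1)=\frac{r-2}{r-1}\ln a-O_r(\ln\ln a).\qquad∎$$
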